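# Dynamic Contracts for Partially Monitored Linear Risk Networks: Observability and the Value of Risk Aversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Zhu and Başar showed how the owner of a network can steer its cyber risk through a hired manager when she observes the risk of every node. We ask which nodes she has to observe. We assume linear dynamics with constant nondegenerate noise, linear losses, a quadratic monetary cost of effort, and unrestricted efforts and payments. Contracts may use reports and lotteries. When some nodes are unmonitored, the manager can shirk on them and erase every trace. We prove that all effort plans can nevertheless be approximately implemented if and only if the network is Kalman observable from the monitored nodes and the ratio of the manager's largest to smallest marginal disutility is infinite. For exponential risk aversion we find the infimum of the owner's cost for every monitored set. Under observability it equals the cost with full monitoring. A risk-neutral manager, in contrast, causes a positive loss whenever the owner cares about an unmonitored node. When both conditions hold, she strictly prefers a slightly risk-averse manager. Finally, if she cannot request efforts larger than $M$ from an exponential manager, her excess cost has exact order $M^{-1/\nu}$ for generic loss weights, where $\nu\ge2$ is the observability index.

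**Keywords:** Systemic Risk · Dynamic Contracts · Partial Monitoring · Observability · Risk Aversion

## 1 Introduction

An enterprise that outsources its cybersecurity cannot see how hard the contractor works. Chen, Zhu and Başar [1] model this situation with a linear stochastic network whose risk a manager reduces node by node. They show that the owner has *rational controllability*: suitable payments make the manager choose the effort she suggests. In their linear quadratic (LQ) case the manager is risk neutral, and hidden effort costs the owner nothing. Their contract, however, uses the risk path of every node.

Suppose that only some nodes are monitored. Risk propagates, so the monitored nodes carry information about the others, and Kalman observability is the natural candidate for a sufficient condition. But the manager acts on every node. He can neglect a hidden node and cancel the resulting spillover at the monitored ones. The owner's data are then unchanged path by path, so no statistical test can expose him.

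We show that observability is the right condition for some managers and not for others. The contract that achieves it works as follows. The manager periodically reports one linear statistic of the network state. With very small probability, a report is followed by a short test in which his pay depends steeply on the monitored nodes. He manipulates the test, but by an amount that does not depend on the state. A false report therefore amounts to a bet on whether the test occurs, and risk aversion can make this bet unattractive at almost no cost.

In the model of Section 2, our contributions are the following.

1. We characterize approximate rational controllability for convex disutilities of at most exponential growth (Theorem 1).
2. For exponential disutility, we compute the optimal cost for every observation matrix (Theorem 2). Observability makes partial monitoring as good as full monitoring. For generic loss weights, this fails without reports (Proposition 2).
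3. For exponential disutility and generic loss weights, we prove matching upper and lower bounds on the cost of limiting the requested effort. The exponent is the reciprocal of the observability index, when that index is at least two (Theorem 3).
4. We show that risk neutrality, the ideal case under full monitoring, can be a point of discontinuity and strictly worse than slight risk aversion (Corollary 1).

### 1.1 Related Work

With a fully observed state, continuous-time moral hazard is well understood [2–4]. The case $C=I$ of Theorem 2 is of the Holmström–Milgrom type, and Lemma 2 adapts the martingale arguments of this literature.

Several papers restrict what the principal sees. In Yang, Callaway and Tomlin [5], the hidden state has no noise and can be reconstructed in equilibrium. Hu, Ren and Touzi [6] treat a risk-neutral agent when only part of the state is contractible, and observe that the first best can then fail. Jeong et al. [7] consider a linear system with two controllers and two payment levels. The closest dynamic model is that of Abi Jaber and Villeneuve [8], where a principal sees an aggregate of Gaussian outputs and both parties have exponential utility. They prove that linear contracts attain the full-observation value for radial effort costs. For other quadratic costs they quantify the gap between that value and the best linear contract. They do not use reports or lotteries. With these instruments and a risk-neutral principal, we obtain the exact value for every observation matrix.

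The ingredients of our contract have precedents. Rare large penalties go back to Mirrlees [9], and predictable manipulation of a signal to Holmström [10]. Rahman [11] uses rarely recommended actions to detect deviations, whereas the deviations here remain undetectable. Ederer, Holden and Meyer [12] show that random schemes reduce gaming by a risk-averse agent in a static two-task model, and sometimes remove the loss from hidden information. Miller, Wagner and Zeckhauser [13] approach the first best in a screening problem using risky options and an unbounded ratio of marginal utilities.

Undetectable inputs are the zero-dynamics attacks of control security [14]. Our risk-neutral benchmark is a dynamic version of the projection formula for incongruent performance measures [15]. Lemma 3 is a form of Seidman's estimate for fast controls [16]. To our knowledge, the controllability criterion, the value under partial monitoring and the sharp rate are new.

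### 1.2 Organization of the Paper

Section 2 sets up the model. Section 3 derives constraints on all contracts and constructs the test contract. Section 4 proves the three theorems. Section 5 treats the risk-neutral benchmark, Section 6 gives examples, and Section 7 concludes.

## 2 Problem Formulation

For functions on $[0,T]$, write $\langle f,g\rangle=\int_0^Tf_t^{\mathsf T}g_t\,dt$, $\|f\|^2=\langle f,f\rangle$ and $\|f\|_P^2=\langle f,Pf\rangle$. The letter $\kappa$ denotes positive constants that may change between occurrences.

### 2.1 Partially Monitored Risk Network

The risks $Y_t\in\mathbb R^N$ and the owner's observation $Z_t$ satisfy
$$
dY_t=(AY_t-E_t)\,dt+\Sigma\,dB_t,\qquad Y_0=y_0,\qquad Z_t=CY_t. \tag{1}
$$
Here $E_t\in\mathbb R^N$ is the effort, $B$ is a standard Brownian motion, $\Sigma$ is constant and invertible, and $C\neq0$. When a set of nodes is monitored, $C$ selects their coordinates. We abbreviate $d\Xi_t=dY_t-AY_t\,dt=-E_t\,dt+\Sigma\,dB_t$.

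Define
$$
\mathcal V_0=\{0\},\qquad \mathcal V_{j+1}=\operatorname{range}C^{\mathsf T}+A^{\mathsf T}\mathcal V_j .
$$
Let $\nu$ be the first index with $\mathcal V_\nu=\mathcal V_{\nu+1}$, and put $\mathcal V=\mathcal V_\nu$. The pair $(A,C)$ is *observable* if $\mathcal V=\mathbb R^N$. We call $\nu$ the *observability index*.

The *stealthy efforts* form the closed subspace
$$
\mathcal S=\{\dot x-Ax:\ x\in H^1([0,T];\mathbb R^N),\ x_0=0,\ Cx\equiv0\}\subset L^2 .
$$
Adding $g=\dot x-Ax\in\mathcal S$ to the effort turns $Y$ into $Y-x$ and leaves $Z$ unchanged. For $v\in\ker C$ and $0\le s<s+\sigma\le T$, let $g^{v,s,\sigma}\in\mathcal S$ correspond to the ramp $x_t=v\min\{(t-s)^+/\sigma,1\}$. For fixed $v$ and continuous $f$, as $\delta\to0$,
$$
\langle g^{v,T-\delta,\delta},f\rangle\to v^{\mathsf T}f_T,\qquad \|g^{v,T-\delta,\delta}\|^2\le\kappa/\delta. \tag{2}
$$

### 2.2 Principal-Agent Model with Reports and Lotteries

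A *contract* fixes dates $0<t_1<\dots<t_n\le T$ and a Borel payment rule $c=\phi(Z,m,U)$, to which the owner commits. At date $t_k$ the manager sends a report $m_k$ in a Euclidean space. A public lottery $U_k$, uniform on $[0,1]$, is then drawn.

A *strategy* is a filtered probability space $(\Omega,(\mathcal A_t),\mathbb P)$ satisfying the usual conditions and carrying:

- an $(\mathcal A_t)$-Brownian motion $B$;
- a progressively measurable effort $E$ with $\mathbb E\|E\|^2<\infty$;
- $\mathcal A_{t_k-}$-measurable reports $m_k$;
- $\mathcal A_{t_k}$-measurable uniform lotteries $U_k$, each independent of $\mathcal A_{t_k-}$.

Thus the manager sees the whole network and may randomize. His net loss and his cost are
$$
X=\tfrac12\|E\|_R^2-c,\qquad J_A=\mathbb E\,h(X),
$$
with $J_A=+\infty$ if $h(X)^+$ is not integrable. The matrix $R_t$ is symmetric, positive definite and $C^1$ in $t$. Both $R$ and $c$ are expressed in time-zero money.

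**Assumption 1.** The disutility $h:\mathbb R\to\mathbb R$ is convex and $C^1$, with $h'>0$ and $|h(\xi)|\le\kappa e^{\kappa|\xi|}$.

Put $\Lambda(h)=h'(+\infty)/h'(-\infty)\in[1,\infty]$. The manager is *exponential* if $h(\xi)=e^{\gamma\xi}$ with $\gamma>0$. He is *risk neutral*, written $\gamma=0$, if $h(\xi)=\xi$.

**Definition 1 (Feasibility).** A contract with a recommended strategy is feasible if this strategy minimizes $J_A$ and satisfies $J_A\le h(\underline J)$ and $\mathbb E|c|<\infty$. Here $\underline J$ is a given reservation level.

The owner's cost is
$$
J_P=\mathbb E\Big[\int_0^Te^{-rt}\rho^{\mathsf T}Y_t\,dt+e^{-rT}\rho^{\mathsf T}Y_T+c\Big].
$$
For an exponential or risk-neutral manager, $J^*(C,\gamma)$ denotes its infimum over feasible contracts.

Let $K$ solve $\dot K+A^{\mathsf T}K+e^{-rt}\rho=0$ with $K_T=e^{-rT}\rho$. Write $\zeta_t=R_tE_t$ for the marginal cost of the recommended effort. Integrating $K^{\mathsf T}Y$ by parts gives
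$$
J_P=K_0^{\mathsf T}y_0+\mathbb E\Big[\tfrac12\|\zeta\|_{R^{-1}}^2-\langle R^{-1}K,\zeta\rangle-X\Big]. \tag{3}
$$

**Definition 2 (Approximate Rational Controllability).** The risk is approximately rationally controllable if, for each deterministic $\bar E\in L^2$, feasible contracts can make $\mathbb E\|E-\bar E\|^2$ arbitrarily small.

*Remark:* The approximation is unavoidable. If $E$ is deterministic and $RE\notin\mathcal S^\perp$, a small stealthy change lowers $X$ on every path. Exact implementation of all plans therefore requires $\operatorname{rank}C=N$.

For $\gamma=0$ and $C=I$, the model is the LQ case of [1], with constant volatility and no intermediate payment. As in the LQ solution there, we impose no sign or size constraints on efforts and payments.

### 2.3 Overview of the Approach

All lower bounds come from two deviations: one that leaves the observations unchanged, and one that disguises effort as noise. The upper bounds for risk-averse managers come from a single family of contracts, indexed by the length $\delta$ of the test.

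## 3 Analysis of the Manager's Incentives

### 3.1 Constraints on Every Feasible Contract

**Lemma 1.** *Under a feasible contract:*

*(a) $\zeta_t\in\mathcal V$ for $dt\otimes d\mathbb P$-almost every $(t,\omega)$.*

*(b) Suppose that $h'$ is bounded, or that $h$ is exponential and $\zeta$ is bounded. If $g\in\mathcal S$ vanishes on $[0,s]$, then $\mathbb E[h'(X)\langle g,\zeta\rangle\mid\mathcal A_s]=0$.*

*Proof.* (a) The space $\mathcal V^\perp$ is $A$-invariant and lies in $\ker C$. Let $e_t$ be the $R_t$-orthogonal projection of $E_t$ onto $\mathcal V^\perp$. Using the effort $E-e$ with the same reports leaves $Z$ and $c$ unchanged and lowers $X$ by $\frac12\|e\|_R^2$. Hence $e=0$, which means $R_tE_t\in\mathcal V$.

(b) For $D\in\mathcal A_s$, use the effort $E+\lambda1_Dg$ with the same reports. This adds $1_D(\lambda\langle g,\zeta\rangle+\frac{\lambda^2}2\|g\|_R^2)$ to $X$. Differentiate $J_A$ at its minimum $\lambda=0$. Either hypothesis justifies differentiation under the expectation. ∎

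For an exponential manager, let $Q_t=R_t^{-1}+\gamma\Sigma\Sigma^{\mathsf T}$ and define
$$
\zeta_t^*=\arg\min_{z\in\mathcal V}\Big\{\tfrac12z^{\mathsf T}Q_tz-K_t^{\mathsf T}R_t^{-1}z\Big\},\qquad
\hat J=K_0^{\mathsf T}y_0-\underline J-\tfrac12\|\zeta^*\|_Q^2. \tag{4}
$$
The function $\zeta^*$ is $C^1$. Given a feasible contract, define
$$
\frac{d\tilde{\mathbb P}}{d\mathbb P}=\frac{e^{\gamma X}}{\mathbb Ee^{\gamma X}},\qquad
\Gamma_t=\exp\Big(-\gamma\int_0^t\zeta^{\mathsf T}\Sigma\,dB+\frac{\gamma^2}2\int_0^t|\Sigma^{\mathsf T}\zeta|^2ds\Big),
$$
and $W=\gamma(X-\underline J)+\log\Gamma_T$.

**Lemma 2.** *For an exponential manager and any feasible contract, $\tilde{\mathbb E}\Gamma_t\le1$ for all $t$. Moreover, $\mathbb Ee^W\le1$, $\mathbb EW\le0$, and*
$$
J_P=\hat J+\tfrac12\mathbb E\|\zeta-\zeta^*\|_Q^2-\tfrac1\gamma\mathbb EW. \tag{5}
$$

*Proof.* Let $\tilde B_t=B_t-\gamma\int_0^t\Sigma^{\mathsf T}\zeta\,ds$. Let $\theta_j$ be the first time at which $|B_t|+\int_0^t|\zeta|\,ds$ reaches $j$, capped at $T$.

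Fix $a\in\mathbb R^N$ and a stopping time $\theta\le\theta_j$. Reweight $\mathbb P$ by the bounded density $\exp(\lambda a^{\mathsf T}B_\theta-\frac12\lambda^2|a|^2\theta)$. By Girsanov's theorem, the same $(Y,m,U)$ now arises from a strategy with effort $E_t-\lambda\Sigma a1_{\{t\le\theta\}}$. The lotteries keep their required properties, because the density process is continuous and hence $\mathcal A_{t_k-}$-measurable at $t_k$.

The new net loss is $X-\lambda a^{\mathsf T}\int_0^\theta\Sigma^{\mathsf T}\zeta\,dt+O(\lambda^2)$, with a uniform error term. Optimality gives
$$
\tilde{\mathbb E}\exp\big(\lambda a^{\mathsf T}\tilde B_\theta+O(\lambda^2)\big)\ge1\quad\text{for all }\lambda .
$$
Since $\tilde B_\theta$ is bounded, $\tilde{\mathbb E}\tilde B_\theta=0$. This holds for every such $\theta$, so $\tilde B$ is a $\tilde{\mathbb P}$-local martingale.

Now $\Gamma$ is the stochastic exponential of $-\gamma\int\zeta^{\mathsf T}\Sigma\,d\tilde B$, and therefore $\tilde{\mathbb E}\Gamma_t\le1$. The participation constraint gives $\mathbb Ee^W\le\tilde{\mathbb E}\Gamma_T\le1$, and Jensen's inequality gives $\mathbb EW\le0$. Finally,
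$$
\mathbb EX=\underline J+\tfrac1\gamma\mathbb EW-\tfrac\gamma2\mathbb E\|\Sigma^{\mathsf T}\zeta\|^2. \tag{6}
$$
Substitute (6) into (3) and complete the square, using Lemma 1(a). ∎

### 3.2 The Test Contract

**Lemma 3.** *For all small $\delta>0$ and every $q\in\mathcal V$, there are smooth functions $u$ and $\eta$ on $[0,\delta]$, with $\eta_s\in\mathcal V$ and $|\eta_s|\le\kappa\delta^{1-\nu}|q|$, such that under every strategy and for every $t\le T-\delta$,*
$$
\int_0^\delta u_s^{\mathsf T}Z_{t+s}\,ds=q^{\mathsf T}Y_t+\int_t^{t+\delta}\eta_{s-t}^{\mathsf T}\,d\Xi_s. \tag{7}
$$

*Proof.* Choose linear maps $P_j$ on $\mathcal V$ with $q=\sum_{j<\nu}(A^{\mathsf T})^jC^{\mathsf T}P_jq$. Choose polynomials $\psi_j$ with $\int_0^1\psi_j(s)s^i\,ds/i!=1_{\{i=j\}}$ for $0\le i,j<\nu$. Put
$$
u^q_s=\sum_{j<\nu}\delta^{-j-1}\psi_j(s/\delta)P_jq .
$$
Expanding the exponential shows that $q\mapsto\int_0^\delta e^{A^{\mathsf T}s}C^{\mathsf T}u_s^q\,ds$ is a linear map of $\mathcal V$ equal to $I+O(\delta)$. Inverting it gives $u$ with
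$$
\int_0^\delta e^{A^{\mathsf T}s}C^{\mathsf T}u_s\,ds=q,\qquad \int_0^\delta|u_s|\,ds\le\kappa\delta^{1-\nu}|q| .
$$
Set $\eta_s=\int_s^\delta e^{A^{\mathsf T}(s'-s)}C^{\mathsf T}u_{s'}\,ds'$. Then $\eta_0=q$, $\eta_\delta=0$ and $\dot\eta+A^{\mathsf T}\eta=-C^{\mathsf T}u$. Integration by parts gives (7). ∎

Fix a $C^1$ target $\bar\zeta:[0,T]\to\mathcal V$ and a small $\delta\le1/2$. Choose
$$
n=\lceil\delta^{-1/2}\rceil,\quad t_k=\frac{k(T-\delta)}n,\quad p=\frac{\delta^{2\nu+1}}n,\quad \epsilon_k=\frac\delta n\ \ (k<n),\quad\epsilon_n=\delta .
$$
Let $z_t=e^{A^{\mathsf T}(t_k-t)}\bar\zeta_{t_k}$ on $(t_{k-1},t_k]$, and $z_t=0$ for $t>t_n$. The jumps $b_k=z_{t_k}-z_{t_k+}$ lie in $\mathcal V$. They satisfy $|b_k|\le\kappa/n$ for $k<n$, and $|b_n|\le\kappa$. Let $(u^k,\eta^k)$ be given by Lemma 3 for
$$
q_k=z_{t_k+}+b_k/\epsilon_k,\qquad |q_k|\le\kappa/\delta .
$$

At date $t_k$ the manager is asked for the number $b_k^{\mathsf T}Y_{t_k}$. The test starts at the first index $\tau$ with $U_\tau\le p$, and $\tau=\infty$ if there is none. Later reports and lotteries are ignored.

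Define $\beta_t=z_t$ until the test starts, $\beta_t=\eta^\tau_{t-t_\tau}$ during the test, and $\beta_t=0$ afterwards. For a wage $w_\tau$ that depends only on $\tau$, the *test contract* pays
$$
c=w_\tau-\tfrac12\|\beta\|_{R^{-1}}^2+z_{0+}^{\mathsf T}y_0-\sum_{k\le\tau\wedge n}m_k-1_{\{\tau\le n\}}\Big(\int_0^\delta(u^\tau_s)^{\mathsf T}Z_{t_\tau+s}\,ds-\frac{m_\tau}{\epsilon_\tau}\Big). \tag{8}
$$
This payment uses only the observations, the reports and the lotteries.

**Proposition 1.** *Let $d_k=b_k^{\mathsf T}Y_{t_k}-m_k$ be the reporting errors. Under (8) and any strategy,*
$$
X=\tfrac12\|E-R^{-1}\beta\|_R^2+\int_0^T\beta^{\mathsf T}\Sigma\,dB-w_\tau+\sum_{k\le\tau\wedge n}d_k\Big(\frac{1_{\{\tau=k\}}}{\epsilon_k}-1\Big). \tag{9}
$$
*Moreover, $\beta$ takes values in $\mathcal V$, and for a constant $\kappa$ independent of $\delta$,*
$$
|\beta_t|\le\kappa\delta^{-\nu},\qquad\mathbb E\|\beta-\bar\zeta\|^2\le\kappa\delta. \tag{10}
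$$

*Proof.* Between dates, $\dot z+A^{\mathsf T}z=0$. Hence
$$
\int_0^{t_k}z^{\mathsf T}d\Xi=\sum_{j\le k}b_j^{\mathsf T}Y_{t_j}+z_{t_k+}^{\mathsf T}Y_{t_k}-z_{0+}^{\mathsf T}y_0 .
$$
If $\tau=k$, then by (7) the last bracket in (8) equals
$$
z_{t_k+}^{\mathsf T}Y_{t_k}+\frac{d_k}{\epsilon_k}+\int_{t_k}^T\beta^{\mathsf T}d\Xi .
$$
If $\tau=\infty$, use $z_{t_n+}=0$. In both cases,
$$
c=w_\tau-\tfrac12\|\beta\|_{R^{-1}}^2-\int_0^T\beta^{\mathsf T}d\Xi-\sum_{k\le\tau\wedge n}d_k\Big(\frac{1_{\{\tau=k\}}}{\epsilon_k}-1\Big).
$$
Substituting $d\Xi=-E\,dt+\Sigma\,dB$ gives (9).

The first bound in (10) follows from Lemma 3. A test occurs with probability at most $np$, so $\mathbb E\|\beta-\bar\zeta\|^2\le\kappa(n^{-2}+\delta+np\,\delta^{-2\nu})\le\kappa\delta$. ∎

*Remark:* Formula (9) separates the manager's two decisions. The effort $R^{-1}\beta$ is best on every path, whatever $h$ is. A reporting error is a bet that gains $d_k$ if there is no test and loses $d_k(1/\epsilon_k-1)$ if there is one. Since $p<\epsilon_k$, a risk-neutral manager would bet without limit.

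## 4 The Principal's Problem: Control Through an Observable Set of Nodes

### 4.1 Rational Controllability under Partial Monitoring

**Theorem 1.** *Let Assumption 1 hold. If $\operatorname{rank}C=N$, the risk is approximately rationally controllable. If $\operatorname{rank}C<N$, it is approximately rationally controllable if and only if $(A,C)$ is observable and $\Lambda(h)=\infty$.*

*Proof.* It suffices to consider $C^1$ plans $\bar E$. Put $\bar\zeta=R\bar E$. If $\operatorname{rank}C=N$, the owner can pay $w-\int\bar\zeta^{\mathsf T}d\Xi$, which implements $\bar E$ and is feasible for large $w$. Assume from now on that $\operatorname{rank}C<N$.

*Necessity.* Lemma 1(a) forces $\mathcal V=\mathbb R^N$. Suppose that $\Lambda(h)<\infty$, so that $h'$ is bounded. Take $0\ne g\in\mathcal S$ and let $S=\langle g,\zeta\rangle$. Lemma 1(b) gives $\mathbb E[h'(X)S]=0$. Thus
$$
\|g\|_R^2\,\mathbb Eh'(X)=\mathbb E\big[h'(X)(\|g\|_R^2-S)\big]\le h'(+\infty)\,\mathbb E\big|\langle g,R(g-E)\rangle\big| .
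$$
Consequently $\mathbb E\|E-g\|_R\ge\|g\|_R/\Lambda(h)$, and the plan $g$ cannot be approximated.

*Sufficiency.* Use (8) with a constant wage $w$. By (9) and (10), we only need to show that optimal reports exist and that the contract is feasible for large $w$.

Since $\Lambda(h)=\infty$, either $h'(+\infty)=\infty$ or $h'(-\infty)=0$. Fix a property that holds. Let $\mathcal C$ be the class of functions that have this property and satisfy Assumption 1. The class is closed under convolution with a possibly degenerate Gaussian law.

Set $F_{n+1}=h$ and $t_{n+1}=T$. Define recursively
$$
H_k(\xi)=\mathbb Eh\Big(\xi+\int_0^\delta(\eta^k)^{\mathsf T}\Sigma\,dB\Big),\qquad
\bar F_k(\xi)=\mathbb EF_{k+1}\Big(\xi+\int_{t_k}^{t_{k+1}}z^{\mathsf T}\Sigma\,dB\Big),
$$
$$
F_k(\xi)=\inf_d\big\{pH_k(y)+(1-p)\bar F_k(y')\big\},\qquad y=\xi+d(1/\epsilon_k-1),\quad y'=\xi-d .
$$
Suppose that $F_{k+1}\in\mathcal C$, so that $H_k,\bar F_k\in\mathcal C$. The derivative of the objective in $d$ has the sign of
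$$
\frac p{\epsilon_k}H_k'(y)-\frac{1-p}{1-\epsilon_k}\bar F_k'(y'). \tag{11}
$$
By the defining property of $\mathcal C$, there is $a>0$ such that (11) is positive when $y\ge a,\ y'\le-a$, and negative when $y\le-a,\ y'\ge a$. Since $\epsilon_k\le1/2$, minimizers exist and satisfy $|d|\le a+|\xi|$. Select the smallest one, which is a Borel function of $\xi$.

The function $F_k$ is convex, and at each point it is touched from above by a differentiable function. Hence it is $C^1$. Because (11) vanishes at a minimizer,
$$
F_k'(\xi)=pH_k'(y)+(1-p)\bar F_k'(y')=\frac p{\epsilon_k}H_k'(y)=\frac{1-p}{1-\epsilon_k}\bar F_k'(y').
$$
The point $\xi$ lies between $y$ and $y'$. Therefore $F_k'(\xi)$ lies between $\frac p{\epsilon_k}H_k'(\xi)$ and $\frac{1-p}{1-\epsilon_k}\bar F_k'(\xi)$. This proves $F_k\in\mathcal C$.

Now take any strategy with $\mathbb Eh(X)^+<\infty$, and put
$$
\xi_k=-w+\int_0^{t_k}z^{\mathsf T}\Sigma\,dB-\sum_{j<k}d_j .
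$$
Backward induction in (9) gives $\mathbb E[h(X)\mid\mathcal A_{t_k-}]\ge F_k(\xi_k)$ on $\{\tau\ge k\}$. Equality holds for $E=R^{-1}\beta$ and the selected minimizers. The law of $\xi_1$ does not depend on the strategy, so this strategy is optimal.

The minimizers grow linearly, so $c$ is integrable. The optimal cost is at most $\mathbb Eh(-w+\int\beta^{\mathsf T}\Sigma\,dB)$, which is below $h(\underline J)$ for large $w$. ∎

*Remark:* It matters that the effort cost is monetary. Under the separable cost $\mathbb E[\frac12\|E\|_R^2+h_A(c)]$ considered in [1], a stealthy deviation does not affect the second term. Then $\mathbb E\zeta\in\mathcal S^\perp$ for every $h_A$, and controllability requires $\operatorname{rank}C=N$.

### 4.2 Optimal Cost for an Exponential Manager

For exponential disutility, a fine at the start of the test removes the manager's wish to bet.

**Theorem 2.** *For every $\gamma>0$ and every $C$,*
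$$
J^*(C,\gamma)=K_0^{\mathsf T}y_0-\underline J-\tfrac12\|\zeta^*\|_Q^2 ,
$$
*with $\zeta^*$ given by (4). The infimum is approached by test contracts under which truthful reporting and the effort $R^{-1}\beta$ are the only best response. In particular, $J^*(C,\gamma)=J^*(I,\gamma)$ whenever $(A,C)$ is observable.*

*Proof.* Lemma 2 gives $J^*(C,\gamma)\ge\hat J$. For the converse, take $\bar\zeta=\zeta^*$ and
$$
w_\tau=-\underline J+\frac\gamma2\|\Sigma^{\mathsf T}\beta\|^2-\frac1\gamma\sum_{k\le\tau\wedge n}\log\ell_k,\qquad
\ell_k=\begin{cases}\epsilon_k/p,&\tau=k,\\ (1-\epsilon_k)/(1-p),&\tau>k.\end{cases}
$$
Put $G_k=\ell_k\exp\big(\gamma d_k(1_{\{\tau=k\}}/\epsilon_k-1)\big)$ on $\{\tau\ge k\}$, and $G_k=1$ elsewhere. By (9),
$$
e^{\gamma(X-\underline J)}=e^{\frac\gamma2\|E-R^{-1}\beta\|_R^2}\,\exp\Big(\gamma\int_0^T\beta^{\mathsf T}\Sigma\,dB-\frac{\gamma^2}2\|\Sigma^{\mathsf T}\beta\|^2\Big)\prod_{k=1}^nG_k .
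$$
The first factor is at least one. The second splits over the intervals $(t_k,t_{k+1}]$, $0\le k\le n$, with $t_{n+1}=T$. Each piece has conditional mean one given $\mathcal A_{t_k}$. On $\{\tau\ge k\}$, convexity gives
$$
\mathbb E[G_k\mid\mathcal A_{t_k-}]=(1-\epsilon_k)e^{-\gamma d_k}+\epsilon_ke^{\gamma d_k(1/\epsilon_k-1)}\ge1,
$$
with equality only if $d_k=0$.

Conditioning backwards in time yields $\mathbb Ee^{\gamma X}\ge e^{\gamma\underline J}$. Equality holds exactly when $E=R^{-1}\beta$ and $d_k=0$ for all $k\le\tau\wedge n$. So the contract is feasible with this recommendation.

Under the recommendation, $\zeta=\beta$ and $W=\sum_{k\le\tau\wedge n}\log\ell_k$. Since $p\le\epsilon_k\le1/2$, we have $-\log\ell_k\le2\epsilon_k$, and hence $-W\le4\delta$. Equations (5) and (10) now give
$$
J_P\le\hat J+\kappa\delta. \tag{12}
$$
Let $\delta\to0$. The last assertion holds because $\hat J$ depends on $C$ only through $\mathcal V$. ∎

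For the next two results, define the *depth of the target* by
$$
\mu=\min\{j:\zeta_T^*\in\mathcal V_j\}\le\nu .
$$
The linear map $\rho\mapsto\zeta_T^*$ is onto $\mathcal V$. Hence $\mu=\nu$ for all $\rho$ outside a proper subspace.

**Proposition 2.** *Let $\gamma>0$ and $\mu\ge2$. The infimum of $J_P$ over feasible contracts that ignore the reports is strictly larger than $J^*(C,\gamma)$, even if they use lotteries.*

*Proof.* Suppose that $J_P\to\hat J$ along a sequence of such contracts. By (5), $\mathbb E\|\zeta-\zeta^*\|^2\to0$ and $\mathbb EW\to0$. Since $\mathbb E(e^W-1-W)\le-\mathbb EW$, we get $W\to0$ in probability. The definitions of $W$ and $X$ then give a constant $w^*$ such that
$$
\phi(CY,U)+\int_0^T\zeta^{*\mathsf T}d\Xi\to w^*\quad\text{in probability}. \tag{13}
$$
The integral is a pathwise functional of $Y$, because $\zeta^*$ is $C^1$.

Let $\theta$ be the first time at which $\int_0^t|\zeta-\zeta^*|^2ds=1$, capped at $T$. Then $\mathbb P(\theta<T)\to0$. Use Girsanov's theorem to replace the effort by $R^{-1}\zeta^*$ up to time $\theta$. The relative entropy of $\mathbb P$ with respect to the new measure is at most $\kappa\mathbb E\|\zeta-\zeta^*\|^2$, which tends to zero.

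Pad $U$ to an infinite sequence of independent uniform variables. By Pinsker's inequality, the law of $(Y,U)$ converges in total variation to the law $\mathbb P^*$ under which $Y$ has effort $R^{-1}\zeta^*$ and is independent of $U$. Thus (13) also holds under $\mathbb P^*$.

Take $g=\dot x-Ax\in\mathcal S$. By the Cameron–Martin theorem, translating $Y$ by $x$ preserves the null sets of $\mathbb P^*$, and hence preserves convergence in probability. The translation fixes $\phi(CY,U)$ and adds $\langle g,\zeta^*\rangle$ to the integral. Therefore $\zeta^*\in\mathcal S^\perp$. By (2), $\zeta_T^*$ is orthogonal to $\ker C$, which contradicts $\mu\ge2$. ∎

### 4.3 The Cost of Limiting the Requested Effort

The tests call for large efforts. Let $J^*_M(C,\gamma)$ be the infimum of $J_P$ over feasible contracts whose recommended effort satisfies $|E_t|\le M$ almost everywhere. The manager's deviations remain unrestricted.

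**Theorem 3.** *Let $\gamma>0$ and $\mu\ge2$. There is a constant $\kappa$, depending on the data and on $\gamma$, such that for all large $M$,*
$$
\kappa^{-1}M^{-1/\mu}\le J_M^*(C,\gamma)-J^*(C,\gamma)\le\kappa M^{-1/\nu}.
$$
*In particular, if $\nu\ge2$, the excess cost has exact order $M^{-1/\nu}$ for all $\rho$ outside a proper subspace.*

*Proof.* The upper bound follows from (10) and (12), with $\delta$ a suitable multiple of $M^{-1/\nu}$. For the lower bound, fix a feasible contract with $|E_t|\le M$, and put $\Delta=J_P-\hat J$.

*Step 1: incentives far from the monitors vanish near the deadline.* We claim that for $0\le j\le\nu$ and $v\perp\mathcal V_j$,
$$
|v^{\mathsf T}\zeta_t|\le\kappa M|v|(T-t)^j\quad\text{almost everywhere}. \tag{14}
$$
For $j=0$ this is the effort bound. For $j\ge1$ we have $v\in\ker C$ and $Av\perp\mathcal V_{j-1}$. Apply Lemma 1(b) to $g^{v,s,\sigma}$, and use the induction hypothesis for $Av$. This gives
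$$
\Big|\tilde{\mathbb E}\Big[\frac1\sigma\int_s^{s+\sigma}v^{\mathsf T}\zeta_t\,dt\,\Big|\,\mathcal A_s\Big]\Big|
\le\tilde{\mathbb E}\Big[\int_s^T|(Av)^{\mathsf T}\zeta_t|\,dt\,\Big|\,\mathcal A_s\Big]\le\kappa M|v|(T-s)^j .
$$
Let $\sigma\to0$. Lebesgue's differentiation theorem and bounded convergence give (14).

*Step 2: an entropy inequality.* Choose $v\perp\mathcal V_{\mu-1}$ with $v^{\mathsf T}\zeta_T^*=1$. Put $\delta=\alpha M^{-1/\mu}$, where $\alpha>0$ is fixed below, and let
$$
s=T-\delta,\qquad g=g^{v,s,\delta},\qquad S=\langle g,\zeta\rangle .
$$
The constants $\kappa_1,\kappa_2,\kappa_3$ below do not depend on $\alpha$, $M$ or the contract. By (14),
$$
|S|\le\kappa_1M\delta^{\mu-1}=\kappa_1\alpha^\mu/\delta .
$$
Set $\lambda=\delta/(2\kappa_1\alpha^\mu)$, so that $|\lambda S|\le1/2$.

Lemma 1(b) gives $\tilde{\mathbb E}[S\mid\mathcal A_s]=0$. Together with the participation constraint and Lemma 2, this yields
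$$
\mathbb E\big[e^{\gamma(X-\underline J)}\Gamma_s(1+\lambda S)\big]\le\tilde{\mathbb E}\big[\Gamma_s(1+\lambda S)\big]=\tilde{\mathbb E}\Gamma_s\le1 .
$$
Apply Jensen's inequality, and then (6) and (5), to obtain
$$
\gamma\Delta\ \ge\ -\mathbb EW\ \ge\ \mathbb E\log(1+\lambda S)-\frac{\gamma^2}2\mathbb E\int_s^T|\Sigma^{\mathsf T}\zeta_t|^2dt. \tag{15}
$$

*Step 3: conclusion.* Let $S^*=\langle g,\zeta^*\rangle$. By (2) and (5), $\mathbb E(S-S^*)^2\le\kappa\Delta/\delta$. Choose $\kappa_2$ so small that $\Delta\le\kappa_2\delta$ implies $\mathbb E(S-S^*)^2\le1/16$.

Suppose that $\Delta\le\kappa_2\delta$. For fixed $\alpha$ and large $M$, we have $\lambda\le1/9$ and, by (2), $|S^*-1|\le1/4$. Hence $\mathbb ES\ge1/2$ and $\mathbb ES^2\le9/4$. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$,
$$
\mathbb E\log(1+\lambda S)\ge\frac\lambda2-\frac{9\lambda^2}4\ge\frac\lambda4 .
$$
The function $\zeta^*$ is bounded and $\mathbb E\|\zeta-\zeta^*\|^2\le\kappa\delta$. So the term subtracted in (15) is at most $\kappa_3\delta$. Dividing (15) by $\delta$ gives
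$$
\gamma\kappa_2+\kappa_3\ge\frac1{8\kappa_1\alpha^\mu}.
$$
Fix $\alpha$ so small that this is false. Then $\Delta>\kappa_2\alpha M^{-1/\mu}$ for all large $M$. ∎

*Remark:* The exponent reflects a trade-off at the deadline. Giving up incentives over the last $\delta$ units of time costs order $\delta$. Enforcing the last report with a test of length $\delta$ costs order $1/(M\delta^{\nu-1})$. For generic $\rho$, Theorem 3 shows that no feasible contract improves on the order at which these costs balance.

## 5 Benchmark Scenario: A Risk-Neutral Manager

Let $J_0=K_0^{\mathsf T}y_0-\underline J-\frac12\|K\|_{R^{-1}}^2$. This is the first-best cost, which [1] attains under full monitoring.

**Proposition 3.** *For a risk-neutral manager,*
$$
J^*(C,0)-J_0=\max_x\Big\{\int_0^Te^{-rt}\rho^{\mathsf T}x_t\,dt+e^{-rT}\rho^{\mathsf T}x_T-\tfrac12\|\dot x-Ax\|_R^2\Big\}, \tag{16}
$$
*where $x\in H^1$ ranges over paths with $x_0=0$ and $Cx\equiv0$. This information rent is zero if and only if $\rho\in\operatorname{range}C^{\mathsf T}$.*

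*Proof.* Lemma 1(b) gives $\mathbb E\zeta\in\mathcal S^\perp$. By (3), the participation constraint and Jensen's inequality,
$$
J_P\ge J_0+\tfrac12\|\mathbb E\zeta-K\|_{R^{-1}}^2 .
$$

Conversely, $\mathcal S$ is the kernel of the operator $g\mapsto\big(C\int_0^te^{A(t-s)}g_s\,ds\big)_t$. The range of its adjoint is therefore dense in $\mathcal S^\perp$. This range consists of the functions $\eta_t=\int_t^Te^{A^{\mathsf T}(s-t)}C^{\mathsf T}u_s\,ds$ with $u\in L^2$. As in (7),
$$
w-\int_0^Tu^{\mathsf T}Z\,dt=w-\eta_0^{\mathsf T}y_0-\int_0^T\eta^{\mathsf T}d\Xi .
$$
This payment implements $\zeta=\eta$, and $w$ can be chosen to make participation bind. Hence
$$
J^*(C,0)-J_0=\min_{\eta\in\mathcal S^\perp}\tfrac12\|\eta-K\|_{R^{-1}}^2=\max_{g\in\mathcal S}\big\{\langle K,g\rangle-\tfrac12\|g\|_R^2\big\}.
$$
The second equality follows from the orthogonal decomposition $L^2=\mathcal S^\perp\oplus R\mathcal S$ for the norm $\|\cdot\|_{R^{-1}}$.

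Integrating $\langle K,\dot x-Ax\rangle$ by parts gives (16). The maximum is zero exactly when its linear part vanishes on all admissible paths, that is, when $\rho\perp\ker C$. ∎

**Corollary 1.** *If $(A,C)$ is observable and $\rho\notin\operatorname{range}C^{\mathsf T}$, then*
$$
\lim_{\gamma\downarrow0}J^*(C,\gamma)=J_0<J^*(C,0).
$$

*Proof.* When $\mathcal V=\mathbb R^N$, we have $\zeta^*=Q^{-1}R^{-1}K\to K$ uniformly as $\gamma\downarrow0$. Apply Theorem 2 and Proposition 3. ∎

Thus, with a risk-neutral manager, the certainty equivalence principle of [1] requires monitoring every node that carries a loss. With a manager whose exponential risk aversion tends to zero, an observable set of nodes is enough.

## 6 Case Studies

### 6.1 Two-Node Case

Let node 2 infect node 1, and monitor only node 1. Take
$$
A=\begin{pmatrix}0&1\\0&0\end{pmatrix},\quad C=(1\ \ 0),\quad\rho=(0,1)^{\mathsf T},\quad R=\Sigma=I,\quad r=0,\quad T=1 .
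$$
The pair is observable with $\mu=\nu=2$, and $K_t=(0,2-t)^{\mathsf T}$. Relative to zero effort, the first best saves $\frac12\|K\|^2=7/6$.

The hidden coordinate of the maximizer in (16) solves $\ddot x=x-1$ with $x_0=0$ and $\dot x_1=1$. The resulting rent is $3/2-\operatorname{sech}1\approx0.852$. With a risk-neutral manager, the owner therefore saves only about $0.315$.

With an exponential manager, her savings approach $7/(6(1+\gamma))$ by Theorem 2. She prefers this manager for every $0<\gamma<2.7$.

### 6.2 Network Case

*Generic networks.* Fix a directed graph, and let the link weights and all diagonal entries of $A$ vary freely. By the structural controllability theorem [17, 18], $(A,C)$ is observable for almost all weights exactly when every node has a directed path to a monitored node. In a strongly connected network with generic weights, a single monitored node therefore gives the full-monitoring cost with an exponential manager. With a risk-neutral manager and positive loss weights, all $N$ nodes are needed.

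*Chains.* Let risk flow from node $i$ to node $i+1$, with arbitrary diagonal entries in $A$. Monitor the nodes $L,2L,\dots,N$, where $L\ge2$ divides $N$. Then $\mathcal V_j$ is spanned by the nodes fewer than $j$ steps upstream of a monitor, so $\nu=L$.

If $R_T$ and $\Sigma$ are diagonal and $\rho_1>0$, then $\mu=L$ as well. With an exponential manager, the spacing of the monitors does not affect the optimal cost. It does determine how hard that cost is to approach: coming within $\varepsilon$ of it requires the owner to be able to request efforts of order $\varepsilon^{-L}$.

## 7 Conclusion

In a partially monitored linear risk network, the owner can approximately implement every effort plan exactly when the network is observable and the manager's marginal disutility varies by an unbounded factor. With an exponential manager, observability also eliminates the cost of partial monitoring in the limit. For generic losses, the observability index gives the exact rate at which this limit is approached.

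These results rely on commitment, unlimited liability, and efforts of either sign. We have not determined the optimal cost for other disutilities, the exact cost without reports, or the exponent when $\mu<\nu$.
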